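# Competitive Information Spread with Heterogeneous Confirmation Bias and Unrestricted Source Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the zero-sum game of Mao, Akyol and Hovakimyan, in which two information sources choose opinions to influence a social network with piecewise linear confirmation bias. Their equilibrium theorem assumes identical bias parameters, an eigenvector-weighted cost, and sources at least as extreme as every innate opinion. We remove all three assumptions. We require only that each individual applies the same nonzero bias function to both sources, that updates are convex combinations, and that a row-wise contraction condition holds. The payoff need not be quasiconcave. We prove that a pure Nash equilibrium still exists, that at most one source leaves its extreme, and that the signs of two explicit numbers identify this source. The equilibrium is unique for almost every weighting of the public, but not for every weighting. Existence extends to camps with several outlets. We also show that pure equilibria can disappear once weights may vanish before the maximal opinion distance. Among normalized Lipschitz profiles that vanish at that distance, only the linear one guarantees that some source stays extreme.

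## I. Introduction

Most models of opinion formation in networks rest on repeated averaging. Individuals average the opinions of their neighbors in the DeGroot model [2]. They also retain an innate opinion in the Friedkin–Johnsen model [3], and they ignore distant opinions in the Hegselmann–Krause model [4].

Confirmation bias (CB) is the tendency to favor information that agrees with one's current view [5]. Mao, Bolouki and Akyol in [6] added it to the Friedkin–Johnsen model by letting the weight of an information source decrease continuously with opinion distance. Abedinzadeh and Akyol in [7] recently extended this model to vector opinions and numerically optimized the message of a single source. Both works allow individual bias parameters and arbitrary source opinions, but neither analyzes a game.

Competition for public opinion has mostly been studied without CB. Dhamal et al. in [8] considered the investments of two camps, Grabisch et al. in [9] the targeting decisions of two strategic agents, and Gentil and Bhaya in [10] competitive one-step-ahead control.

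The closest work is that of Mao, Akyol and Hovakimyan in [1], which builds on [11] and lets two sources choose their opinions under CB. Its main result [1, Theorems 2 and 3] gives a unique pure equilibrium, in which at most one source moves toward the center. The analysis reduces the cost to a scalar rational function and uses concavity [12]. It needs identical bias parameters, a cost weighted by eigenvector centrality, and sources that do not enter the range of innate opinions. The last condition is severe: one individual at each extreme leaves neither source any choice. We know of no later result that removes these conditions.

In this paper, we solve the game without them, under the standing conditions of Assumption 1 below. The cost can now have kinks and several local maxima, so the existence theorems of Rosen [12] and Sion [13] do not apply. Our main tool is an inequality that bounds the effect of *any* deviation of one source by the effect of an *infinitesimal* deviation of its opponent, for all individuals at once. We prove it with the classical comparison principle for M-functions [14].

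Sections II and III introduce the model and the game. Section IV determines the equilibria, and Section V examines the strength and shape of CB. Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

Vector inequalities are entrywise, and $x<y$ means that every entry satisfies the strict inequality. We write $\mathbf 1$ for the all-ones vector and $t_+=\max\{t,0\}$. The individuals form the set $\mathbb V=\{1,\dots,n\}$. The entry $w_{ij}\ge0$ of $W$ is the influence of $j$ on $i$, and $a_i\triangleq1-\sum_jw_{ij}$. No connectivity is assumed.

### B. Opinion Dynamics

We use the model of [6] and keep the names from [1]. Georgia expresses the opinion $g\in[0,1]$, and Hank expresses $h\in[0,1]$.

1. Individual $i$ has an opinion $x_i(k)\in[0,1]$ and an innate opinion $s_i\in[0,1]$. We set $\underline s=\min_is_i$ and $\overline s=\max_is_i$.
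2. She gives the weight $\beta_i-\gamma_i|x_i(k)-t|$ to a source with opinion $t$.
3. She gives the weight $w_{ij}$ to individual $j$, and the remaining weight to $s_i$.

With
$$u_i(x,t)\triangleq(\beta_i-\gamma_i|x-t|)(t-s_i),$$
the dynamics read
$$x_i(k+1)=(Wx(k))_i+a_is_i+u_i(x_i(k),g)+u_i(x_i(k),h).\tag{1}$$

**Assumption 1.** For every $i\in\mathbb V$,
$$\beta_i>0,\qquad 0\le\gamma_i\le\beta_i,\qquad 2\beta_i\le a_i,\qquad 2\gamma_i<a_i.$$

*Remark 1.* The two middle conditions make all weights nonnegative. Given them, the last condition excludes only the case $2\gamma_i=2\beta_i=a_i$. In [1], the parameters are common to all individuals, $W$ has a positive eigenvector, and $1-\max\{\|W\|_1,\|W\|_\infty\}\ge\max\{2\beta,4\gamma\}$. Assumption 1 therefore covers every instance of [1] except $\beta=0$, where the sources have no influence.

The following convergence result is essentially known; see [6, Theorem 1] and [7, Theorem 1]. Appendix B gives the short proof.

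**Theorem 1.** Under Assumption 1, the dynamics (1) converge from every $x(0)\in[0,1]^n$ to a unique steady state $x^*(g,h)\in[0,1]^n$. This state is Lipschitz in $(g,h)$. It lies in $(0,1)^n$ whenever $g$ or $h$ lies in $(0,1)$.

## III. Problem Formulation

Fix any nonzero vector $c\ge0$. Hank maximizes, and Georgia minimizes,
$$f(g,h)\triangleq c^\top x^*(g,h),\qquad g\in[0,\overline g],\quad h\in[\underline h,1],\tag{2}$$
where $\overline g,\underline h\in[0,1]$ are given. The *restricted game* has $(\overline g,\underline h)=(\underline s,\overline s)$, as in [1]. The *unrestricted game* has $(\overline g,\underline h)=(1,0)$. To avoid a tie in a one-player problem, we allow $\overline g=\underline h\in\{0,1\}$ only when $s=\overline g\,\mathbf 1$, which is how this case arises in the restricted game.

We address three questions:

- **Q1:** Does a pure equilibrium exist, and is it unique?
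- **Q2:** Which source leaves its extreme, and how far does it move?
- **Q3:** Which properties of the bias function do the answers require?

Two facts will be used repeatedly. First, the substitution $(s,x,g,h)\mapsto(\mathbf 1-s,\mathbf 1-x,1-h,1-g)$ preserves (1) and exchanges the players. We call this *mirror symmetry*. Second, equilibrium strategies of a zero-sum game, pure or mixed, are interchangeable.

## IV. Nash Equilibrium

### A. Existence and Characterization

Let $\beta$ and $\gamma$ be the vectors of bias parameters, and put $\Gamma=\operatorname{diag}(\gamma)$ and $E=I-W-\Gamma$. The series $E^{-1}=\sum_{k\ge0}(W+\Gamma)^k$ converges and is nonnegative. At $(g,h)=(0,1)$ the dynamics are affine, and
$$y^0\triangleq x^*(0,1)=E^{-1}\xi,\qquad \xi_i=(a_i-\beta_i)s_i+(\beta_i-\gamma_i)(1-s_i).\tag{3}$$
We define
$$q\triangleq c^\top E^{-1}\big(\beta-\Gamma(2\cdot\mathbf 1-y^0-s)\big),\qquad m\triangleq c^\top E^{-1}\big(\beta-\Gamma(y^0+s)\big).\tag{4}$$
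These are the one-sided derivatives of $f$ at $(0,1)$ in $h$ and in $g$, respectively (Lemma 5). As in [1, Lemma 3], they cannot both be negative, because
$$q+m=2c^\top E^{-1}(\beta-\gamma)\ge0.\tag{5}$$
Finally, let
$$\mathbb H\triangleq\operatorname*{argmax}_{h\in[\underline h,1]}f(0,h),\qquad \mathbb G\triangleq\operatorname*{argmin}_{g\in[0,\overline g]}f(g,1).$$
We can now state the main result, which is proved in Appendix C.

**Theorem 2.** Under Assumption 1, the game (2) has a pure Nash equilibrium. Its equilibria, pure or mixed, are exactly the following.

- (i) If $q<0$ and $\underline h<1$, Georgia plays $0$, and Hank plays any point of $\mathbb H$ or any mixture of such points. In this case $\mathbb H\subset(\frac12,1)$.
- (ii) If $m<0$ and $\overline g>0$, Hank plays $1$, and Georgia plays any point of $\mathbb G$ or any mixture of such points. In this case $\mathbb G\subset(0,\frac12)$.
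- (iii) Otherwise, $(g^*,h^*)=(0,1)$ is the only equilibrium.

*Remark 2.* In the setting of [1], $q$ and $m$ are positive multiples of the quantities $q(0,1)$ and $m(0,1)$ defined there. Finding $\mathbb H$ or $\mathbb G$ then amounts to solving a quadratic equation, which gives the formulas of [1, Theorem 3].

*Remark 3.* The proof rests on the entrywise inequality
$$x^*(g,h)>x^*(0,h)-\frac{g(1-g)}{2h-1}\,p,\qquad 0<g\le1,\quad\tfrac12<h<1,\tag{6}$$
where $p$ is a right derivative of $x^*(0,\cdot)$ at $h$. If Hank gains nothing to first order by becoming more extreme, then $c^\top p\le0$. By (6), every deviation from $0$ then hurts Georgia.

### B. Uniqueness and Computation

The next theorem is proved in Appendix D.

**Theorem 3.** Let Assumption 1 hold.

- (a) The restricted game has a unique equilibrium for every nonzero $c\ge0$.
- (b) With all other data fixed, the game (2) has a unique equilibrium for Lebesgue-almost every $c\ge0$.
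- (c) The interval $[0,1]$ splits into at most $n+1$ intervals, on each of which $f(0,\cdot)$ is a ratio of polynomials of degrees at most $n+1$ and $n$. The same holds for $f(\cdot,1)$.

*Remark 4.* An equilibrium is thus found by evaluating (4) and optimizing at most one piecewise rational function of one variable. The exceptional set in (b) can be nonempty; see Section VI-C.

### C. Camps with Several Outlets

Suppose that Georgia runs finitely many outlets with opinions $g_l\in[0,1]$ and fixed shares $\nu_l>0$. Similarly, Hank runs outlets with opinions $h_j\in[0,1]$ and fixed shares $\mu_j>0$. The two source terms in (1) become
$$\sum_l\nu_lu_i(x_i,g_l)+\sum_j\mu_ju_i(x_i,h_j),\qquad \sum_l\nu_l\le1,\quad\sum_j\mu_j\le1.\tag{7}$$
This includes two single sources of unequal strength. Appendix E proves the following.

**Theorem 4.** Under Assumption 1, the game with source terms (7) has a pure equilibrium in which all of Georgia's outlets express $0$ or all of Hank's outlets express $1$.

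## V. Impact of the Strength and Shape of CB

### A. Strength of CB

We measure the strength of CB by $\rho\triangleq\max_i\gamma_i/\beta_i$. The following bound is proved in Appendix C.

**Corollary 1.** Under Assumption 1, no source leaves its extreme if $\rho\le\frac12$. If $\frac12<\rho\le1$, every pure equilibrium satisfies $h^*>\frac1{2\rho}$ and $g^*<1-\frac1{2\rho}$. No better bounds in terms of $\rho$ alone hold.

For $\rho>1$, the weights must be truncated to $(\beta_i-\gamma_i|x_i-t|)_+$. The next result, proved in Appendix F, shows that $\rho=1$ is the exact threshold up to which pure equilibria are guaranteed.

**Theorem 5.** For every $\rho_0>1$, there is a four-person instance with truncated weights and $\rho\le\rho_0$ whose unrestricted game has no pure equilibrium. The instance satisfies every condition of Assumption 1 other than $\gamma_i\le\beta_i$.

### B. Shape of CB

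Now let every individual give the weight $\varepsilon\phi(|x_i-t|)$ to a source with opinion $t$. For $\phi(r)=1-r$ and small $\varepsilon$, Theorem 2 shows that some source stays extreme. Appendix G shows that this property singles out the linear profile.

**Theorem 6.** Let $\phi:[0,1]\to[0,1]$ be Lipschitz, with $\phi(0)=1$, $\phi(1)=0$ and $\phi(r)\not\equiv1-r$. There is a four-person instance such that, for all small $\varepsilon>0$, no equilibrium has $g^*=0$ or $h^*=1$. This holds in both the restricted and the unrestricted game.

## VI. Numerical Results

A two-person example already displays the effects that are absent from the restricted game. Let $W=0$, $\beta_i=\gamma_i=\frac14$, $s=(0,\frac34)^\top$ and $c=(1-\omega,\omega)^\top$. Solving (1) gives
$$x_1^*(0,h)=h+3-\frac{12}{4-h},\qquad
x_2^*(0,h)=\begin{cases}h-\frac94+\frac{57}{8h+20},&h\le\frac23,\\[3pt] h+\frac94-\frac{15}{8-2h},&h\ge\frac23.\end{cases}$$
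Here $q=\frac\omega2-\frac13$, so Hank moves exactly when $\omega<\frac23$.

### A. A Source Inside the Innate Range

For $\omega=0.1$, the restricted equilibrium is $(0,0.75)$. The unrestricted equilibrium is approximately $(0,0.583)$.

### B. Failure of Quasiconcavity

At $h=\frac23$, the derivative of $x_1^*$ is $-\frac2{25}$, while that of $x_2^*$ jumps up from $\frac{11}{38}$ to $\frac{13}{40}$. For $\omega=\frac15$, the derivative of $f(0,\cdot)$ changes there from negative to positive. Hence $f(0,\cdot)$ has a strict interior local minimum.

### C. Multiple Equilibria

Suppose that $f(0,\cdot)$ had a unique maximizer on $[\frac12,1]$ for every $\omega\in[0,\frac23)$. At $\omega=\frac23$, the unique maximizer there is $1$, by the mirror image of Lemma 5. The maximizer would then vary continuously from $4-\sqrt{12}<\frac23$ to $1$. It would equal $\frac23$ for some $\omega>0$, which the upward jump of the derivative forbids. By Theorem 2(i), the unrestricted game therefore has at least two pure equilibria for some $\omega$.

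## VII. Conclusion

Under Assumption 1, pure equilibria exist and at most one source moderates, for arbitrary networks, individual bias parameters, cost weights and strategy intervals of the form (2). Uniqueness holds always in the restricted game, but only generically in the unrestricted one. Neither the bound $\gamma_i\le\beta_i$ nor the linearity of the profile can simply be dropped.

Two problems remain open:

- Which nonlinear profiles with $\phi(1)>0$ keep one source extreme?
- Does (6) have an analogue for the vector opinions of [7]?

## Appendix A: Auxiliary Results

Assumption 1 is in force in Appendices A–E. We drop the index $i$ in computations that concern a single individual.

**Lemma 1 (comparison).** Let each $\Phi_i:\mathbb R\to\mathbb R$ be $2\gamma_i$-Lipschitz, and define the residual $R_i(z)=(Wz)_i+\Phi_i(z_i)-z_i$. Suppose that $R(x)=0$, and that $R_i(z)\ge0$ for every $i$ with $z_i\ge x_i$. Then $z\le x$. Moreover, $z_i=x_i$ implies that $R_i(z)=0$ and that $z_j=x_j$ whenever $w_{ij}>0$. The same holds with the inequalities on $R_i(z)$ and $z$ reversed.

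*Proof.* If $M=\max_j(z_j-x_j)>0$ is attained at $i$, then $R_i(z)\le(2\gamma_i-a_i)M<0$, a contradiction. If $z_i=x_i$, then $0\le R_i(z)=\sum_jw_{ij}(z_j-x_j)$, and every term is nonpositive. ∎

For $y,t\in[0,1]$, let $\sigma\in\{\pm1\}$ satisfy $\sigma(t-y)=|t-y|$. Define
$$e\triangleq\beta-\gamma\sigma(2t-y-s),\qquad
\tau\triangleq\begin{cases}2(1-t)(y+s),&\sigma=1,\\ 2t(2-y-s),&\sigma=-1.\end{cases}$$
Then $\tau\ge0$, and $e=\partial_tu(y,t)$ for $t\ne y$. Expanding both sides shows that
$$e=(\beta-\gamma)+\gamma(2t-1)(y+s-1)+\gamma\tau.\tag{8}$$

**Lemma 2.** Let $y,z,g\in[0,1]$.

- (a) If $0\le t<\frac12$, then $u(y,1-t)\ge u(y,t)$, strictly if $0<y<1$.
- (b) Put $\Delta(g)\triangleq u(z,g)-u(z,0)-g(1-g)[\beta-\gamma(y+s)]$. Then
$$\begin{aligned}\Delta(g)\ge{}&(\beta-\gamma)g^2+\gamma(1-s)\,g\big[1-|z-g|-(1-g)(1-y)\big]\\&+\gamma s\,g\big[1-z-(1-g)(1-y)\big].\end{aligned}\tag{9}$$
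If $z\le y+g(1-g)(1-y)$, then $\Delta(g)\ge0$, strictly if $g>0$ and $0<z<1$.
- (c) Let $\frac12\le t\le1$, $0\le\theta\le\min\{\lambda,\frac14\}$ and $y-\lambda\le z\le y+\theta(1-y)$. Then $\kappa\triangleq|t-z|-\sigma(t-z)$ satisfies $(t-s)\kappa\le\lambda\tau$.

*Proof.* (a) Integrate (8) over $[t,1-t]$. The middle term integrates to zero. The sum $\beta-\gamma+\gamma\tau$ is nonnegative, and it is positive inside the interval if $0<y<1$.

(b) Write
$$u(z,t)=(\beta-\gamma)(t-s)+\gamma(1-|z-t|)\big[(1-s)t-s(1-t)\big].$$
Substitute this into $\Delta(g)$, and use $1-|z-g|\le1-z+g$ in the coefficient of $\gamma s$. This gives (9).

Under the stated bound on $z$,
$$1-z\ge(1-g(1-g))(1-y)\ge(1-g)(1-y).$$
Also $|z-g|\le\max\{z,g\}$. Hence both brackets in (9) are nonnegative.

Now let $g>0$ and $0<z<1$. The first bracket is positive because $|z-g|<\max\{z,g\}$. The second is positive by the last display if $y<1$, and by $z<1$ if $y=1$. Since $\beta-\gamma$, $\gamma(1-s)$ and $\gamma s$ are nonnegative with sum $\beta>0$, we get $\Delta(g)>0$.

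(c) If $\sigma=1$, then $y\le t$ and $\kappa=2(z-t)_+$. We have
$$z-t\le y+\theta(1-y)-t=\frac{\theta(1-t)y}{t}-(t-y)\Big(1-\frac\theta t\Big)\le\frac{\theta(1-t)y}{t}.$$
Thus $(t-s)\kappa\le t\kappa\le2\theta(1-t)y\le\lambda\tau$.

If $\sigma=-1$, then $y\ge t$ and $\kappa=2(t-z)_+\le2\lambda$. Since $t-s\le t(1-s)$, we get $(t-s)\kappa\le2\lambda t(1-s)\le\lambda\tau$. ∎

Write $y(h)=x^*(0,h)$. For $h\in(0,1)$, a *right derivative* at $h$ means a limit point $p$ of $(y(h+\epsilon)-y(h))/\epsilon$ as $\epsilon\downarrow0$. One exists because $y$ is Lipschitz.

After passing to a subsequence, we can fix signs $\sigma_i$ with $\sigma_i(h+\epsilon-y_i(h+\epsilon))\ge0$. By continuity, these signs are also valid at $\epsilon=0$. Let $e_i$ and $\tau_i$ be as in (8), with $t=h$ and $y_i=y_i(h)$. Define the affine function
$$L_i(x)\triangleq-s_i(\beta_i-\gamma_ix)+\big(\beta_i-\gamma_i\sigma_i(h-x)\big)(h-s_i).\tag{10}$$
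Its slope $\ell_i=\gamma_i[s_i+\sigma_i(h-s_i)]$ satisfies $|\ell_i|\le2\gamma_i$. With the signs fixed, the steady-state equation is polynomial. This equation and its derivative are
$$y_i=(Wy)_i+a_is_i+L_i(y_i),\qquad p_i=(Wp)_i+\ell_ip_i+e_i.\tag{11}$$

**Lemma 3.** Let $p$ be a right derivative at $h\in(0,1)$.

- (a) $p<\mathbf 1$.
- (b) If $h\ge\frac12$, then $p\ge-(2h-1)(\mathbf 1-y)$.
- (c) If $h\ge\frac12$ and $2\rho h\le1$, then $p>0$.

*Proof.* We apply Lemma 1 to the second system in (11).

(a) The residual of $\mathbf 1$ is
$$\ell+e-a=\gamma s+\beta-\gamma|h-y|-a\le\beta+\gamma-a<0.$$

(b) Put $K=2h-1$. By the first system in (11), the residual of $-K(\mathbf 1-y)$ is $e+K[a(1-s)-L(1)]$. We have $0\le\beta+\gamma\sigma(1-h)\le\beta(2-h)$ and $h-s\le h(1-s)$. Therefore
$$L(1)\le\beta h(2-h)(1-s)\le\beta(1-s).\tag{12}$$
By (8), $e\ge-\gamma K(1-s)$. The residual is thus at least $K(1-s)(a-\beta-\gamma)\ge0$.

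(c) Since $0<y<1$ and $h\ge\frac12$, we have $\sigma(2h-y-s)<2h$. Together with $2h\gamma\le\beta$ and $\beta>0$, this gives $e>0$. The zero vector thus has a positive residual. ∎

**Lemma 4.** Inequality (6) holds for every right derivative $p$ at $h\in(\frac12,1)$ and every $g\in(0,1]$.

*Proof.* Put $\theta=g(1-g)$, $\lambda=\theta/(2h-1)\ge\theta$ and $z=y-\lambda p$. Lemma 3 gives
$$y_i-\lambda\le z_i\le y_i+\theta(1-y_i)<1.$$
By (11), $z_i=(Wz)_i+a_is_i+L_i(z_i)-\lambda e_i$.

Consider an index with $z_i\ge x_i^*(g,h)$. Then $0<z_i<1$, and (10) gives $L(z)=u(z,0)+u(z,h)+\gamma(h-s)\kappa$. The residual of $z$ in the steady-state system at $(g,h)$ is therefore
$$\begin{aligned}R&=u(z,g)-u(z,0)+\lambda e-\gamma(h-s)\kappa\\&=\Delta(g)+(\theta+\lambda)(\beta-\gamma)+\gamma\big[\lambda\tau-(h-s)\kappa\big].\end{aligned}$$
The second equality uses (8) and $\lambda(2h-1)=\theta$, which cancel the terms in $y+s-1$. Lemma 2(b) and (c) give $R>0$. Lemma 1 now yields $z<x^*(g,h)$. ∎

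**Lemma 5.** The right derivative of $f(\cdot,1)$ at $0$ is $m$, and the left derivative of $f(0,\cdot)$ at $1$ is $q$. For $g\in[0,1]$,
$$f(g,1)\ge f(0,1)+g(1-g)\,m,$$
with strict inequality if $0<g<1$.

*Proof.* Write $y=y^0$ and $r=E^{-1}(\beta-\Gamma(y+s))$. For small $g$ and $x=x^*(g,1)$,
$$u_i(x_i,g)=\big(\beta_i-\gamma_i(x_i-g)\big)(g-s_i)+O(g^2).$$
This is exact if $y_i>0$. If $y_i=0$, it holds because $x_i=O(g)$ and, by (3), $s_i=0$. Subtracting the two steady-state equations gives $E(x-y)=gEr+O(g^2)$. This proves the claim about $m$, and mirror symmetry gives the claim about $q$.

By (3) and $a_i\ge2\beta_i$,
$$(E(\mathbf 1-y))_i=(\beta_i-\gamma_i)s_i+(a_i-\beta_i)(1-s_i)\ge\beta_i-\gamma_is_i\ge(Er)_i.$$
Hence $r\le\mathbf 1-y$. Put $z=y+g(1-g)r$, so that $z\le y+g(1-g)(\mathbf 1-y)\le\mathbf 1$.

On $[0,1]$, the function $u_i(\cdot,0)+u_i(\cdot,1)$ is affine with slope $\gamma_i$. At every index with $z_i\ge0$, the residual of $z$ in the system at $(g,1)$ therefore equals $\Delta(g)$. Lemmas 1 and 2(b) give $z\le x^*(g,1)$. If $0<g<1$ and $z_i=x_i^*(g,1)$, then $0<z_i<1$. The residual would then be positive, which Lemma 1 forbids. Multiplying by $c^\top$ completes the proof. ∎

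## Appendix B: Proof of Theorem 1

Each update is a convex combination, so (1) maps $[0,1]^n$ into itself. Since $u_i(\cdot,t)$ is $\gamma_i$-Lipschitz, this map contracts the maximum norm by the factor $\max_i(1-a_i+2\gamma_i)<1$. It is also Lipschitz in $(g,h)$. Banach's theorem gives convergence, uniqueness and Lipschitz dependence.

A source with opinion $t\in(0,1)$ has positive weight for every individual, because $|x_i-t|<1$. Each steady-state opinion then lies in $(0,1)$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### Case A: $q<0$ and $\underline h<1$

The set $\mathbb H$ is nonempty by continuity, and $1\notin\mathbb H$ by Lemma 5. Lemmas 1 and 2(a) give $f(0,1-h)\ge f(0,h)$ for $h<\frac12$, strictly if $h>0$. Hence $\mathbb H\subset[\frac12,1)$.

Take $h\in\mathbb H$ and a right derivative $p$ at $h$. Maximality gives $c^\top p\le0$. By Lemma 3(c),
$$2\rho h>1,\tag{13}$$
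so in particular $h>\frac12$. Lemma 4 then gives $f(g,h)>f(0,h)$ for all $g\in(0,1]$.

Thus $(0,h)$ is an equilibrium, and $0$ is Georgia's only best response to $h$. By interchangeability, Georgia plays $0$ in every equilibrium, and Hank's strategy is supported on $\mathbb H$. Conversely, every such pair is an equilibrium. This proves (i). Mirror symmetry gives (ii), and the two cases are disjoint by (5).

### Case B: Neither (i) nor (ii) applies

Either $\overline g=0$ or $m\ge0$. By Lemma 5, $g=0$ is a best response to $h=1$, and no $g\in(0,1)$ is. The mirrored statement holds for Hank. Hence $(0,1)$ is an equilibrium, and all equilibrium strategies are supported on $\{0,1\}$. By symmetry, it remains to exclude an equilibrium strategy of Georgia with mass $\pi>0$ at $g=1$.

Such a strategy requires $\overline g=1$, $m\ge0$ and $f(1,1)=f(0,1)$. The residual of $y^0$ in the system at $(1,1)$ is
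$$\beta_i-\gamma_i+\gamma_i\big[(1-s_i)y_i^0+s_i(1-y_i^0)\big]\ge0.$$
By Lemma 1, $y^0\le x^*(1,1)$. The set of indices with equality contains the support of $c$. Its members listen only to each other, and their residuals vanish.

We may delete all other individuals without changing $f$. Then $\beta=\gamma$ and $y^0=s\in\{0,1\}^n$, so $q=-m\le0$ by (5). The steady-state equation becomes $s_i=(Ws)_i+a_is_i$. Hence no edge joins the class $s_i=0$ to the class $s_i=1$.

Differentiating (1) on each class gives the following left derivatives at $h=1$.

| | class $s_i=0$ | class $s_i=1$ |
|---|---|---|
| $x^*(0,h)$ | $-(I-W-\Gamma)^{-1}\gamma$ | $(I-W-\Gamma)^{-1}\gamma$ |
| $x^*(1,h)$ | $-(I-W-2\Gamma)^{-1}\gamma$ | $(I-W)^{-1}\gamma$ |

If $\underline h=1$, our convention gives $s=\mathbf 1$. Then $q>0$, a contradiction.

If $\underline h<1$, compare the Neumann series of these inverses. Since $\gamma>0$, the second row is strictly smaller than the first in every entry. Thus $(1-\pi)f(0,h)+\pi f(1,h)$ has a negative left derivative at $h=1$. Hank can then obtain more than the value $f(0,1)$, again a contradiction. ∎

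### Proof of Corollary 1

The bounds follow from (13) and mirror symmetry. For sharpness, take one isolated individual with $s=0$ and $\gamma=\rho\beta$, where $\rho>\frac12$. Then
$$x^*(0,h)=\frac{h(\beta-\gamma h)}{1-\gamma h}.$$
For small $\beta$, we have $q<0$, and the maximizer on $[0,1]$ is $(1-\sqrt{1-\beta})/(\rho\beta)$. It tends to $1/(2\rho)$ as $\beta\to0$. ∎

## Appendix D: Proof of Theorem 3

For (a) and (b), Theorem 2 and symmetry reduce the task to showing that $\mathbb H$ is a singleton in case (i).

(a) Let $h\ge\overline s$. In the system at $(0,h)$, the residual of $h\mathbf 1$ is $-(a-\beta)(h-s)+u(h,0)\le0$. Hence $y(h)\le h\mathbf 1$, and we may take $\sigma_i=1$ for all $i$. By (11), $y$ is rational on $[\overline s,1]$. Differentiating twice and using Lemma 3(a), we obtain
$$(I-W-h\Gamma)\,y''=-2\Gamma(\mathbf 1-y')\le0.$$
The matrix on the left has a nonnegative inverse, so $f(0,\cdot)$ is concave. It is also rational, and it is nonconstant because $q<0$. It is therefore constant on no subinterval, and its maximizer is unique.

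(b) The convex function $c\mapsto\max_{h\in[\underline h,1]}c^\top y(h)$ is differentiable almost everywhere [15, Theorem 25.5]. Every $y(h)$ with $h\in\mathbb H$ is a subgradient. So at a point of differentiability, all maximizers give the same vector $y\in(0,1)^n$.

Suppose that $h_1<h_2$ are two such maximizers. Then $u_i(y_i,h_1)=u_i(y_i,h_2)$ for all $i$. On $[\frac12,1]$, the derivative $e$ of $u_i(y_i,\cdot)$ is positive for $t<y_i$. For $t>y_i$, it is either strictly decreasing or a positive constant. Thus $u_i(y_i,\cdot)$ strictly increases and then strictly decreases, with either part possibly empty.

It follows that $u_i(y_i,h)>u_i(y_i,h_1)$ for $h\in(h_1,h_2)$. Lemma 1 gives $y(h)>y$, contradicting maximality.

(c) By Lemma 3(a), the Lipschitz function $h-y_i(h)$ has a positive derivative almost everywhere. It therefore vanishes at most once, and the signs $\sigma_i$ are constant on each of at most $n+1$ intervals. On each interval, the first system in (11) is a nonsingular linear system for $y$. Its matrix is affine in $h$, and its right-hand side has degree at most two. Cramer's rule gives the degree bounds. ∎

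## Appendix E: Proof of Theorem 4

The proof of Theorem 1 and Lemma 1 apply to (7) without change. Suppose that $(\mathbf 0,\mathbf 1)$ is not an equilibrium. By symmetry, we may assume that $\mathbf 1$ does not maximize $f(\mathbf 0,\cdot)$.

Choose a maximizer $h$. By Lemmas 1 and 2(a), we may assume that $h_j\ge\frac12$ for all $j$. The set $\mathbb J=\{j:h_j<1\}$ is nonempty, so $y=x^*(\mathbf 0,h)\in(0,1)^n$. We show that $\mathbf 0$ is a best response to $h$.

Raise every $h_j$ with $j\in\mathbb J$ by $\epsilon$, and let $p$ be a limit point of the difference quotients of $y$. Then $c^\top p\le0$. Define $\sigma_j,e_j,\tau_j$ for each individual as before, with $t=h_j$. Equations (11) hold with
$$L(x)=-s(\beta-\gamma x)\sum_l\nu_l+\sum_j\mu_j\big(\beta-\gamma\sigma_j(h_j-x)\big)(h_j-s),\qquad e=\sum_{j\in\mathbb J}\mu_je_j,$$
where $\ell$ is again the slope of $L$.

Put $K=\sum_{j\in\mathbb J}\mu_j(2h_j-1)\le1$. If $K=0$, then $e>0$ as in Lemma 3(c). This gives $p>0$, which is impossible. Hence $K>0$. We also have
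$$\ell+e\le\gamma s+\beta\sum_{j\in\mathbb J}\mu_j+\gamma\sum_{j\notin\mathbb J}\mu_j<a.$$
Applying (12) and (8) term by term gives $L(1)\le\beta(1-s)$ and $e\ge-\gamma K(1-s)$. The proof of Lemma 3 therefore yields $-K(\mathbf 1-y)\le p\le\mathbf 1$.

Fix any $g$. Put $\theta=\sum_l\nu_lg_l(1-g_l)$, $\lambda=\theta/K$ and $z=y-\lambda p$. Then $y_i-\lambda\le z_i\le y_i+\theta(1-y_i)$. Consider an index with $z_i\ge0$. Here $\kappa_j=|h_j-z|-\sigma_j(h_j-z)$ vanishes for $j\notin\mathbb J$, so the computation in Lemma 4 gives
$$R\ge\sum_l\nu_l\Delta(g_l)+\gamma\sum_{j\in\mathbb J}\mu_j\big[\lambda\tau_j-(h_j-s)\kappa_j\big].$$
The second sum is nonnegative by Lemma 2(c). We bound the first by summing (9).

Let $G=\sum_l\nu_lg_l\ge\theta$. By Cauchy–Schwarz, $\theta\le G(1-G)\le G(1-\theta)$. The total coefficient of $\gamma s$ is thus
$$G(1-z)-\theta(1-y)\ge[G(1-\theta)-\theta](1-y)\ge0.$$

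For the coefficient of $\gamma(1-s)$, put $\delta=(z-y)_+\le G$. The first bracket in (9) equals $\min\{z,2g_l-z\}+y(1-g_l)$, which is at least $\min\{\delta,g_l-\delta\}$. Moreover, $g_l\min\{\delta,g_l-\delta\}\ge\delta(g_l-\delta)$. The total coefficient is therefore at least $\delta(G-\delta)\ge0$.

Hence $R\ge0$. Lemma 1 gives $f(g,h)\ge c^\top z\ge f(\mathbf 0,h)$. ∎

## Appendix F: Proof of Theorem 5

Choose $d\in[\frac23,1)$ with $1/d\le\rho_0$. Put
$$\eta=1-d,\qquad A(t)=t(d-t)_+,\qquad b_3=A(\eta)/d>0.$$
Let $W=0$ and $s=(0,1,0,0)^\top$. At opinion distance $r$, the four individuals use the weights
$$\varepsilon^2(d-r)_+,\qquad\varepsilon^2(d-r)_+,\qquad\varepsilon^2,\qquad\tfrac14(d-r)_+.$$
For small $\varepsilon$, the stated conditions hold, and the dynamics contract as in Appendix B.

Let $c=\varepsilon^{-2}(1+\varepsilon b_1,\,1+\varepsilon b_2,\,b_3,\,\varepsilon^3)^\top$, with constants $b_1,b_2$ chosen below. This vector is positive for small $\varepsilon$. Uniformly in $(g,h)$,
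$$f(g,h)=c_2+U(g)+U(h)+\varepsilon V(g,h)+O(\varepsilon^2),\tag{14}$$
where
$$\begin{aligned}U(t)&=A(t)-A(1-t)+b_3t,\\ V(g,h)&=x_4^*(g,h)+b_1[A(g)+A(h)]-b_2[A(1-g)+A(1-h)].\end{aligned}$$

The function $U$ increases strictly from $0$ to $b_3$ on $[0,\eta]$. It is affine on $[\eta,d]$, and $U(1-t)=b_3-U(t)$. Its minimizers are therefore $\{0,d\}$, and its maximizers are $\{\eta,1\}$.

Substitution shows that $x_4^*(0,1)=x_4^*(d,1)=0$. Put $v_0=x_4^*(0,\eta)$ and $v_1=x_4^*(d,\eta)$. We have $v_0>0$ because $A(\eta)>0$. At the opinion $v_0$, a source at $d$ contributes a positive term to (1), so $v_1\ne v_0$. Choose
$$b_1=-\frac{v_0+v_1}{2A(\eta)},\qquad b_2=\frac{v_1-v_0}{2A(\eta)}.$$
Then
$$V(0,1)=V(d,\eta)=0,\qquad V(0,\eta)=V(d,1)=\tfrac12(v_0-v_1)\ne0.$$
Thus $V$ has no pure saddle point on $\{0,d\}\times\{\eta,1\}$.

Suppose that pure equilibria $(g_\varepsilon,h_\varepsilon)$ exist along a sequence $\varepsilon\to0$. By (14), a subsequence converges to some $(g_0,h_0)\in\{0,d\}\times\{\eta,1\}$. For $h'\in\{\eta,1\}$, we have $U(h')\ge U(h_\varepsilon)$. Hank's equilibrium condition then gives
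$$V(g_\varepsilon,h_\varepsilon)\ge V(g_\varepsilon,h')-O(\varepsilon).$$
In the limit, $V(g_0,h_0)\ge V(g_0,h')$. Likewise, $V(g_0,h_0)\le V(g',h_0)$ for $g'\in\{0,d\}$. This makes $(g_0,h_0)$ a saddle point of the two-by-two game, a contradiction. ∎

## Appendix G: Proof of Theorem 6

Let $\Omega$ be the set of $x\in(0,1)$ such that $\phi$ is differentiable at $x$ and at $1-x$. It has full measure. Put $v_{x,s}(t)=\phi(|x-t|)(t-s)$. For $x\in\Omega$, define
$$J(x,s)\triangleq v_{x,s}'(0)+v_{x,s}'(1)=\phi(x)+\phi(1-x)+s\phi'(x)+(1-s)\phi'(1-x).$$
We first find $w\in[0,1)$, $s\in(0,1)$ and $x,s'\in\Omega$ such that
$$x=(1-w)s+ws',\qquad J(x,s)+wJ(s',s')<0.\tag{15}$$

If $J(x,x)<0$ for some $x\in\Omega$, take $w=0$ and $s=s'=x$. Otherwise, note that $J(x,x)$ is the derivative of $x\phi(x)-(1-x)\phi(1-x)$. Its integral over $[0,1]$ is $2\phi(1)=0$, so $J(x,x)=0$ almost everywhere.

Suppose that $J\ge0$ on $\Omega\times(0,1)$. For almost every $x$, the nonnegative affine function $J(x,\cdot)$ has an interior zero, so it vanishes identically. Thus
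$$\phi'(x)=\phi'(1-x)=-\phi(x)-\phi(1-x)\quad\text{almost everywhere}.$$
The first equality makes $\phi(x)+\phi(1-x)$ constant, equal to $1$. The second then gives $\phi(r)\equiv1-r$, which is excluded.

Hence $J(x,s)<0$ for some $x\in\Omega$ and some $s\in(0,1)$ with $s\ne x$. As $w$ ranges just below $1$, the point $s'=s+(x-s)/w$ sweeps an interval in $(0,1)$. Choose $w$ so that $s'\in\Omega$ and $J(s',s')=0$. This proves (15).

Now let individual 1 have innate opinion $s$ and give the weight $w$ to individual 2. Individual 2 has innate opinion $s'$ and listens to no other individual. Let individuals 3 and 4 form a copy of this pair, with innate opinions $1-s$ and $1-s'$. Take $c=(1,0,1,0)^\top$.

For small $\varepsilon$, the updates are convex combinations and the dynamics contract. With $P=v_{x,s}+wv_{s',s'}$ and $U(t)=P(t)-P(1-t)$,
$$f(g,h)=1+\varepsilon\,[U(g)+U(h)]+O(\varepsilon^2).$$
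By (15), $U'(1)<0$. Hence there is $t\in(\overline s,1)$ with $f(0,t)>f(0,1)$ for all small $\varepsilon$.

The instance and its strategy intervals are mirror symmetric, so $f(g,h)=2-f(1-h,1-g)$. Consequently $f(0,1)=1$, and every equilibrium has value $1$. Since $f(0,t)>1$ and $f(1-t,1)<1$, neither $g=0$ nor $h=1$ is an equilibrium strategy. ∎
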